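# The Smallest Graph for Multiple Density-Based Clustering Hierarchies of Large Random Samples in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** HDBSCAN\* derives its hierarchy from a minimum spanning tree whose weights depend on a parameter $mpts$. Araujo Neto, Sander, Campello and Nascimento showed that a single graph can supply such a tree for every $mpts\le K$. Their graph and its successor, CORE-SG, have at least $n(K-1)/2$ edges on every dataset of $n$ points. We determine how far this can be reduced on sampled data. For $n$ independent points from any density on $\mathbb R^d$, with $d\ge2$ fixed and $n$ large enough in terms of $K$ and the density, the smallest suitable graph has $\Theta(n\log K)$ edges in expectation. The constants depend only on $d$. A sample size polynomial in $K$ suffices for finite Gaussian mixtures, and a linear one for uniform points on a flat torus. The lower bound applies even to graphs chosen with full knowledge of the sample. The upper bound is attained by a sequence of $K$ exact trees that needs only $O(n\log K)$ expected edge insertions in total.

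## I. Introduction

Density-based clustering starts from an estimate of the density of the data, and the right amount of smoothing is seldom known in advance. In HDBSCAN\* [1], smoothing is controlled by an integer $mpts$. Each value assigns weights to the complete graph on the data, and a minimum spanning tree (MST) for those weights encodes the hierarchy. An analyst who explores all values up to $K=k_{max}$ therefore needs $K$ trees.

Araujo Neto et al. [2] proposed to find all these trees inside one graph, a relative neighborhood graph (RNG) for the largest value of $mpts$. The graph is re-weighted for each value, so its size governs the cost of each hierarchy. They showed that the RNG is the smallest $\beta$-skeleton guaranteed to contain a Euclidean MST. This leaves open how small the graph could be if its form were unrestricted.

There is room for improvement because many edge weights are tied. A typical point may be attached to any of its $mpts$ nearest neighbors that has a higher density estimate than its own. These neighbors change with $mpts$, however, and a point needs enough edges to have a suitable one available every time.

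Our main contribution is a tight answer for independent samples in fixed dimension $d\ge2$. With constants depending only on $d$, we prove the following.

1. For any density and all sufficiently large $n$, every graph that contains an MST for each $mpts\le K$ has $\Omega(n\log K)$ edges in expectation. Indeed, all but an expected fraction $O(K^{-\alpha})$ of the points need degree $\Omega(\log K)$, where $\alpha>0$.
2. Under the same conditions, $O(n\log K)$ expected edges suffice. This bound also holds for the total number of edges inserted while passing from each tree to the next.
3. For a finite Gaussian mixture $f$, both statements hold once $n\ge C_fK^{2d+3}$. For uniform points on a flat torus, they hold once $n\ge CK$. For large samples from these distributions, the bound $\Omega(n\log K)$ holds for every $K<n$.

Under these conditions, the smallest graph proposed so far can thus be reduced by a factor of order $K/\log K$, and no further. On the torus, a linear number of hierarchies fits into $\Theta(n\log n)$ edges, whereas the existing graphs have $\Theta(n^2)$.

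Section II reviews earlier work, and Section III fixes the definitions. Section IV proves both bounds for a typical point of a Poisson process. Section V transfers them to finite samples, and Section VI concludes.

## II. Related Work

The closest earlier works are the RNG construction [2] and CORE-SG [3]. The latter is the union of the $K$-nearest-neighbor graph and an MST for $mpts=K$, and has $\Theta(nK)$ edges when distances are distinct. We know of no published bound of smaller order for sampled data, nor of a lower bound beyond the trivial $n-1$. Wang et al. [4] accelerate the computation for a single value of $mpts$. Gagolewski [5] discusses the ties among the edge weights and the very different trees they permit.

Two other lines of work seek small graphs that preserve many connectivity relations. Huang et al. [6] study approximation and online algorithms for connecting every prefix of several given vertex orders. In topological data analysis, two-parameter filtered graphs are reduced while preserving their homology [7], [8]. Neither line determines the quantity studied here.

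Several ingredients of our proofs have precedents:

- Attaching a point to a denser neighbor goes back to Koontz et al. [9].
- Molchan [10] used translation invariance and the position of the maximum to estimate the probability that a Brownian field stays low. Lemma 4 follows this idea.
- Lemma 3 is a perturbation argument in the spirit of Chatterjee [11].
- Lemma 6 uses the second-moment method familiar from exceptional times in dynamical percolation [12].
- Section V uses the standard local Poisson approximation of a sample, as in [13].

## III. Background

### A. Mutual Reachability Graphs

Let $X$ be a set of $n$ points, and let $2\le K<n$. Write $B(u,r)$ for a closed ball, and put $N_r(u)=|X\cap B(u,r)|$ for any location $u$. For $mpts=k$, the core distance and the mutual reachability distance are
$$c_k(v)=\min\{r:N_r(v)\ge k\},\qquad mrd_k(u,v)=\max\{c_k(u),c_k(v),|u-v|\}.$$
As in [2], a point counts as its own first neighbor. The mutual reachability graph $G_k$ is the complete graph on $X$ with weights $mrd_k$. Any MST of $G_k$, together with the core distances, determines the HDBSCAN\* hierarchy.

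### B. Universal Graphs

**Definition 1.** A graph on $X$ is *$K$-universal* if it contains some MST of $G_k$ for every $k\le K$. Let $\mathrm{size}_K(X)$ be the least number of edges of such a graph. Let
$$\mathrm{ins}_K(X)=\min\sum_{k=1}^K|T_k\setminus T_{k-1}|,$$
where $T_0=\emptyset$ and each $T_k$ ranges over the MSTs of $G_k$.

Taking the union of the trees shows that $n-1\le\mathrm{size}_K(X)\le\mathrm{ins}_K(X)$.

The graph of [2] joins $u$ and $v$ when $mrd_K(u,v)\le\max\{mrd_K(u,x),mrd_K(v,x)\}$ for all other points $x$. If $|u-v|\le c_K(v)$, the left side equals $\max\{c_K(u),c_K(v)\}$ and the condition holds. Like CORE-SG, this graph therefore contains the $K$-nearest-neighbor graph and has at least $n(K-1)/2$ edges.

## IV. Approach

We answer three questions in turn.

1. Can the size of the best graph be bounded by examining one point at a time?
2. How many edges does a typical point need, however they are chosen?
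3. How often must a typical point change its attachment as $mpts$ grows?

*Notation.* The dimension $d\ge2$ is fixed, and $\omega$ is the volume of the unit ball. The letters $\alpha$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### A. From Trees to Single Points

For $v\in X$ and $r>0$, let
$$A_r(v)=\{u\in X\setminus\{v\}:\ |u-v|\le r,\ N_r(u)\ge N_r(v)\}.$$
Let $\delta(v)$ be the least size of a set that meets every nonempty $A_r(v)$ with $N_r(v)\le K$.

Call $u\in X$ a *$k$-parent* of $v$ if $|u-v|\le c_k(v)$ and $c_k(u)<c_k(v)$. A *run* for $v$ is an interval of integers that either has a single element or has a common parent, meaning one point that is a $k$-parent of $v$ for all its elements $k$. Let $\kappa(v)$ be the least number of runs that partition $\{1,\dots,K\}$.

**Lemma 1.** *Every $K$-universal graph gives each point $v$ degree at least $\delta(v)$, and*
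$$\tfrac12\sum_v\delta(v)\ \le\ \mathrm{size}_K(X)\ \le\ \mathrm{ins}_K(X)\ \le\ \sum_v\kappa(v).$$

*Proof.* Let $k=N_r(v)\le K$. Then $A_r(v)$ consists exactly of the points $u\ne v$ with $mrd_k(u,v)\le r$. Every MST contains one of the lightest edges at $v$. Hence every MST of $G_k$ joins $v$ to $A_r(v)$ if that set is nonempty. This proves the lower bound.

For the upper bound, fix an optimal partition for each point and a common parent for each run of length at least two. For a given $k$, let $F_k$ join $v$ to this parent whenever the run of $v$ containing $k$ has length at least two.

Insert these edges in order of increasing $c_k(v)$. No earlier edge touches $v$, and the new edge has weight $c_k(v)$, the least possible at $v$. By the cut rule, $F_k$ extends to an MST $T_k$.

If $s_k$ points have $\{k\}$ as a run, then $|F_k|=n-s_k$ and $|T_k\setminus F_k|=s_k-1$. The edge of $v$ in $F_k$ belongs to $F_{k-1}\subseteq T_{k-1}$ unless a run of $v$ starts at $k$. So $|T_k\setminus T_{k-1}|$ is at most the number of runs that start at $k$. Summing over $k$ finishes the proof. ∎

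Both $\delta(v)$ and $\kappa(v)$ lie in $[0,K]$, and they are unchanged by translation and scaling. They are also local:

> **(L)** If $N_r(v)\ge K+1$, then $X\cap B(v,2r)$ determines $\delta(v)$ and $\kappa(v)$.

Indeed, their definitions then involve only counts in balls of radius at most $r$ with centers in $B(v,r)$.

### B. Results from Probability Theory

Through Section IV-E, let $X=\Pi\cup\{o\}$, where $\Pi$ is a Poisson process of unit intensity on $\mathbb R^d$ and $o$ is the origin. The definitions of $\delta(o)$ and $\kappa(o)$ apply unchanged. Write $\Pi(S)$ for the number of points of $\Pi$ in $S$. We use four known facts.

**(P1) Tails.** If $Z$ is Poisson with mean $\mu$ and $0\le x\le\mu$, then $P(Z\ge\mu+x)\le e^{-x^2/(3\mu)}$ and $P(Z\le\mu-x)\le e^{-x^2/(2\mu)}$. For integers $M\ge1$, $P(Z\ge M)\le(e\mu/M)^M$.

**(P2) Mecke formula** [14, Thm. 4.1]. For a translation-invariant property of a point in a configuration, the expected number of points of $\Pi\cap Q$ with that property is $\mathrm{vol}(Q)$ times the probability that $o$ has it in $\Pi\cup\{o\}$.

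**(P3) Harris–FKG inequality** [14, Thm. 20.4]. Fix a measurable set $S$. Two events are nonnegatively correlated if both are preserved by adding points inside $S$ and by deleting points outside $S$.

**(P4) Relative approximation** [15], in the form of [16, Thm. 2.11]. Consider a probability distribution, a family of sets of VC-dimension $h$, and $p,\varepsilon,q\in(0,1/2]$. Draw
$$N\ge C_0\,\frac{h\log(1/p)+\log(1/q)}{\varepsilon^2p}$$
independent points, where $C_0$ is an absolute constant. With probability at least $1-q$, every set of the family with probability at most $p$ has a count within $\varepsilon pN$ of its expectation.

**Lemma 2.** *There is a constant $C_1=C_1(d)$ with the following property. Let $W$ have volume $w$, and suppose that $a\ge\max\{1,\log(w/\nu)\}$ and $C_1a\le\nu\le w/2$. With probability at least $1-2e^{-a}$,*
$$|\Pi(S)-\Pi(S')|\le\sqrt{C_1a\nu}$$
*for all $S,S'\subseteq W$ that are each a difference of two balls and satisfy $\mathrm{vol}(S)=\mathrm{vol}(S')\le\nu$.*

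*Proof.* Take $C_1\ge8$. By (P1), $N=\Pi(W)$ lies in $[w/2,2w]$ except with probability $2e^{-w/8}\le e^{-a}$. Given $N$, the points are independent and uniform in $W$.

Differences of two balls have VC-dimension bounded in terms of $d$. Set $p=\nu/w$, $q=e^{-a}$ and $\varepsilon=\frac14\sqrt{C_1a/\nu}$. Then $\varepsilon^2pN\ge C_1a/32$, so (P4) applies when $C_1$ is large. Both counts are within $\varepsilon pN\le\frac12\sqrt{C_1a\nu}$ of their common conditional expectation. ∎

### C. Perturbing the Neighborhood of a Point

For a location $u$ with $|u|\le r$, define its *lead* over the origin by
$$\Delta_r(u)=N_r(u)-N_r(o)=\Pi\big(B(u,r)\setminus B(o,r)\big)-\Pi\big(B(o,r)\setminus B(u,r)\big).\tag{1}$$
Both of our bounds use the same device. A few extra points just inside the boundary of $B(o,r)$ reduce many leads at once, while changing the distribution of the data only mildly.

**Lemma 3.** *Let $0<\rho\le r/2$, and let $t\ge1$ be an integer. There is a random finite set $Y\subseteq B(o,r)\setminus B(o,r/2)$, independent of $\Pi$, whose addition lowers $\Delta_r(u)$ by at least $t$ whenever $\rho\le|u|\le r$. Moreover, for some $\mu\ge\alpha r^{d-1}\rho$, the law $P^+$ of $\Pi\cup Y$ satisfies, for every event $E$,*
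$$P^+(E)^2\le e^{2dt^2/\mu}P(E),\tag{2}$$
$$P^+(E)\le e^{2d}P(E)+2d\,e^{-\mu/(12t^2)}.\tag{3}$$

*Proof.* For each of the $2d$ signed coordinate vectors $\sigma$, take the cap
$$\Gamma_\sigma=\Big\{x:\ r-\frac{\rho}{3\sqrt d}\le|x|\le r,\ \ \Big|\frac{x}{|x|}-\sigma\Big|\le\frac1{2\sqrt d}\Big\}.$$
The caps are disjoint and have a common volume $\mu\ge\alpha r^{d-1}\rho$. Let $Y$ consist of $t$ independent uniform points in each cap.

Given $u$, choose $\sigma$ with $\langle u,\sigma\rangle\le-|u|/\sqrt d$. For $x\in\Gamma_\sigma$,
$$|x-u|\ge\Big\langle x-u,\frac{x}{|x|}\Big\rangle\ge|x|+\frac{|u|}{2\sqrt d}>r.$$
All new points count toward $N_r(o)$, and at least $t$ of them do not count toward $N_r(u)$. This proves the first claim.

Write $(z)_t=z(z-1)\cdots(z-t+1)$. Comparing the distributions of the cap counts gives
$$\frac{dP^+}{dP}=\prod_\sigma\frac{(\Pi(\Gamma_\sigma))_t}{\mu^t}.$$
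The factors are independent under $P$. By the identity $(z)_t^2=\sum_i\binom ti^2i!\,(z)_{2t-i}$, each has second moment $\sum_i\binom ti^2i!\,\mu^{-i}\le e^{t^2/\mu}$. Cauchy–Schwarz now gives (2).

If $\mu<2t^2$, the right side of (3) exceeds $1$. Otherwise, note that the density is at most $e^{2d}$ when every cap count is at most $\mu+\mu/t$. Under $P^+$, a cap count is $t$ plus a Poisson variable of mean $\mu$, and $t\le\mu/(2t)$. By (P1), it exceeds $\mu+\mu/t$ with probability at most $e^{-\mu/(12t^2)}$. This gives (3). ∎

Call a data point $v$ an *$(r,\rho)$-peak* if $N_r(u)<N_r(v)$ for every data point $u$ with $\rho\le|u-v|\le r/2$.

**Lemma 4.** *For $0<\rho\le r/2$ and every integer $M\ge1$,*
$$P\big(o\text{ is an }(r,\rho)\text{-peak}\big)\le CMr^{-d}+(e\omega\rho^d/M)^M.$$
*Also, $P(A_r(o)=\emptyset)\le Cr^{-d}$.*

*Proof.* Let $Q$ be a cube of diameter $r/2$. Two peaks in $Q$ are at distance less than $\rho$, since otherwise each would have a larger count than the other. So at most $M$ peaks $v\in Q$ satisfy $N_\rho(v)\le M$. By (P2), the probability that $o$ is such a peak is at most $M/\mathrm{vol}(Q)$. The last bound in (P1) handles the event $N_\rho(o)>M$.

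Similarly, at most one point $v\in Q$ has $A_r(v)=\emptyset$, and (P2) gives the second claim. ∎

### D. Logarithmically Many Edges Are Necessary

A graph may choose the neighbors of $o$ after inspecting the data. We handle this by defeating all possible neighbors at a given distance scale simultaneously, so that only the choice of scales matters. Let $D(r,\rho)$ be the event that
$$\Delta_r(u)<0\quad\text{for all }u\in\mathbb R^d\text{ with }\rho\le|u|\le2\rho.$$
For $r\ge4\rho$, equation (1) shows that this event depends only on the points in the shell $\{x:\big||x|-r\big|\le2\rho\}$. It is preserved by adding points inside $B(o,r)$ and by deleting points outside. Thus (P3) applies to intersections of these events with the same $r$.

**Lemma 5.** *There are constants $p_0\in(0,1)$ and $C_2$, depending only on $d$, such that $P(D(r,\rho))\ge p_0$ whenever $r\ge4\rho$ and $r^{d-1}\rho\ge C_2$.*

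*Proof.* Let $W$ be the shell above. Its volume $w$ lies between $\alpha r^{d-1}\rho$ and $Cr^{d-1}\rho$. For $|u|\le2\rho$, the two sets in (1) are disjoint subsets of $W$ of equal volume.

For $C_2$ large, Lemma 2 applies with $\nu=w/2$ and $a=2$. With probability at least $1/2$, all these leads are then less than $t=\lfloor\sqrt{C_1w}\rfloor+1$. Lemma 3 therefore gives $P^+(D(r,\rho))\ge1/2$. Since $t^2/\mu\le C$, the claim follows from (2). ∎

Assume that $K$ is larger than a suitable constant. Let $L$ be the largest multiple of $4$ with $\omega2^{dL}\le K/4$, so that $L=\Theta(\log K)$. Fix $\theta\in(0,1/5]$ with $p_0^\theta\ge2^{-1/4}$.

For a set of scales $J\subseteq\{-L/4,\dots,L-1\}$, call an integer $i\in[L/2,L-1]$ *clear* if
$$|J\cap(i-s,i]|\le\theta s\quad\text{for every integer }s\ge1.\tag{4}$$

**Lemma 6.** *Fix $J$ and a clear $i$, and let $R=2^i$. For $r\in[R,2R)$, put*
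$$E_r=\bigcap_{j\in J,\ j\le i}D(r,2^j).$$
*With probability at least $1/32$, the radii $r\in[R,2R)$ for which $E_r$ holds have total length at least $\sqrt R/2$. This event depends only on the points with $7R/8\le|x|\le17R/8$.*

*Proof.* Taking $s=4$ in (4) shows that every scale in the intersection satisfies $j\le i-4$. This proves the last claim. Also $r^{d-1}2^j\ge2^{L/4}\ge C_2$, so Lemma 5 applies to each of these scales.

Taking $s=2i$ in (4) shows that there are at most $2\theta i$ of them. By (P3),
$$P(E_r)\ge p_0^{2\theta i}\ge R^{-1/2}.\tag{5}$$

For $r\ne r'$, choose the integer $s\ge0$ with $2^{i-s-1}<|r-r'|\le2^{i-s}$. Let $\widetilde E_r$ and $\widetilde E_{r'}$ be the corresponding intersections over only the scales $j\le i-s-3$. They depend on disjoint shells and so are independent.

By (4), at most $\theta(s+3)$ scales have been dropped. Hence (P3) gives $P(E_r)\ge2^{-(s+3)/4}P(\widetilde E_r)$, and likewise for $r'$. Consequently,
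$$\frac{P(E_r\cap E_{r'})}{P(E_r)P(E_{r'})}\le\frac{P(\widetilde E_r)P(\widetilde E_{r'})}{P(E_r)P(E_{r'})}\le2^{(s+3)/2}\le\Big(\frac{8R}{|r-r'|}\Big)^{1/2}.$$

The variable $Z=R^{-1}\int_R^{2R}\mathbf 1_{E_r}/P(E_r)\,dr$ has mean $1$, and
$$\mathbb EZ^2\le\sqrt8\int_0^1\!\!\int_0^1|x-y|^{-1/2}\,dx\,dy=\tfrac83\sqrt8<8.$$
The Paley–Zygmund inequality gives $P(Z\ge1/2)\ge1/32$. By (5), $Z\ge1/2$ implies that the radii in question have length at least $\sqrt R/2$. ∎

**Theorem 1.** *In the Poisson model with $d\ge2$, we have $\delta(o)\ge\alpha\log K$ with probability at least $1-CK^{-\alpha}$.*

*Proof.* We may assume that $K$ is large.

For any $J$, at most $|J|/\theta$ integers in $[L/2,L-1]$ are not clear. To see this, take the largest one, remove an interval $(i-s,i]$ on which (4) fails, and repeat. The removed intervals are disjoint, and $J$ occupies more than a fraction $\theta$ of each.

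Choose $\eta\in(0,\theta/8]$ so small that $(2e/\eta)^\eta(31/32)^{1/8}<1$. There are $L/4$ even integers in $[L/2,L-1]$. If $|J|\le\eta L$, at least $L/8$ of them are clear. Their events in Lemma 6 depend on disjoint annuli, so all of them fail with probability at most $(31/32)^{L/8}$.

There are at most $(2e/\eta)^{\eta L}$ such sets $J$. A union bound shows that, except with probability $e^{-\alpha L}$:

(i) every $J$ with $|J|\le\eta L$ has a clear $i$ for which the event of Lemma 6 occurs.

By Lemma 4, the expected length of $\{r\in[2^i,2^{i+1}):A_r(o)=\emptyset\}$ is at most $C2^{-i}$. Markov's inequality and (P1) show that, except with probability $Ce^{-\alpha L}$:

(ii) this length is less than $2^{i/2}/2$ for every integer $i\in[L/2,L-1]$;

(iii) $\Pi$ has no point in $B(o,2^{-L/4})$, and $N_{2^L}(o)\le K$.

Assume (i)–(iii), and let $U\subseteq\Pi$ have at most $\eta L$ points. Let $J$ consist of the integers $j\le L-1$ for which some $u\in U$ has $2^j\le|u|<2^{j+1}$. By (iii), all of them are at least $-L/4$.

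By (i) and (ii), there are a clear $i$ and a radius $r\in[2^i,2^{i+1})$ such that $E_r$ holds and $A_r(o)\ne\emptyset$. By (iii), $N_r(o)\le K$. Every $u\in U$ with $|u|\le r$ belongs to a scale $j\in J$ with $j\le i$, so $\Delta_r(u)<0$. Thus $U$ misses $A_r(o)$. Since $U$ was arbitrary, $\delta(o)>\eta L$. ∎

### E. Logarithmically Many Edges Are Sufficient

We show that doubling the radius costs only a constant expected number of runs.

Let $R\ge R_0$ be a power of two, where $R_0$ is a large power of two depending only on $d$. Let $m_*$ be the largest power of two not exceeding $R^{3/2}$. For each $m=1,2,4,\dots,m_*$, divide $[R,2R)$ into $m$ equal half-open intervals.

Call such an interval $I=[r,r+R/m)$ *covered* if some data point $u$ with $|u|\le r/2$ has $\Delta_s(u)>0$ for all $s\in I$.

Such a point $u$ is a $k$-parent of $o$ whenever $c_k(o)\in I$. Indeed, at $s=c_k(o)$ we have $N_s(u)\ge k+1$. Distances are almost surely distinct, so $c_k(u)<c_{k+1}(u)\le s$.

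**Lemma 7.** *The probability that $I$ is not covered is at most $Cm^{-6/5}$. If $m=m_*$, it is at most $CR^{-d}$.*

*Proof.* We may assume that $m$ exceeds a suitable constant. For $|u|\le r/2$ and $s\in I$,
$$\Delta_s(u)-\Delta_r(u)=\Pi\big(B(u,s)\setminus B(u,r)\big)-\Pi\big(B(o,s)\setminus B(o,r)\big).$$
The two annuli lie in $W=B(o,3R)$. They have equal volume, at most
$$\nu=d\omega2^{d-1}R^d/m.$$

Take $a=m^{1/8}$. The ratio $\mathrm{vol}(W)/\nu$ is of order $m$. Also $\nu\ge\alpha m^{1/3}$, because $d\ge2$ and $R\ge m^{2/3}$. So Lemma 2 applies. Except with probability $2e^{-a}$, all the differences above have absolute value less than $t=\lfloor\sqrt{C_1a\nu}\rfloor+1$.

Suppose that this holds and that $I$ is not covered. Then every data point $u$ in $B(o,r/2)$ has $\Delta_r(u)<t$, since a lead of $t$ would stay positive throughout $I$.

Apply Lemma 3 with $\rho=Rm^{-3/4}$. It adds no point to $B(o,r/2)$, so it turns $o$ into an $(r,\rho)$-peak. Moreover,
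$$\frac{\mu}{t^2}\ge\alpha\,\frac{R^dm^{-3/4}}{m^{1/8}R^d/m}=\alpha m^{1/8}.$$
By (3) and Lemma 4, for every integer $M\ge1$,
$$P(I\text{ is not covered})\le C\Big(e^{-\alpha m^{1/8}}+MR^{-d}+(e\omega\rho^d/M)^M\Big).\tag{6}$$

For the first claim, take $M=\lceil2e\omega\rho^d+m^{1/8}\rceil$. The last term in (6) is at most $2^{-m^{1/8}}$, and
$$MR^{-d}\le C\big(m^{-3d/4}+m^{1/8-4/3}\big)\le Cm^{-6/5}.$$

For the second claim, $m_*>R^{3/2}/2$ gives $\rho\le2R^{-1/8}$. With $M=8$, each term in (6) is at most $CR^{-d}$. ∎

**Theorem 2.** *In the Poisson model with $d\ge2$, we have $\mathbb E\kappa(o)\le C\log K$ for all $K\ge2$.*

*Proof.* Starting from $[R,2R)$, bisect every uncovered interval until $m=m_*$ is reached. By Lemma 7, the expected number of final intervals is at most
$$1+\sum_{m=1,2,4,\dots}m\cdot Cm^{-6/5}\le C.$$
For a covered final interval $I$, the indices $k\le K$ with $c_k(o)\in I$ form at most one run. For an uncovered final interval, we make each such index a run of its own.

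To count the latter runs, fix an interval $I$ with $m=m_*$. The number $Z_I$ of all indices $k$ with $c_k(o)\in I$ is Poisson with mean at most $\nu=d\omega2^{d-1}R^d/m_*$, and $\nu\ge\alpha\sqrt R$. Lemma 7 and (P1) give
$$\mathbb E\big[Z_I\mathbf 1_{I\text{ uncovered}}\big]\le3\nu\cdot CR^{-d}+\mathbb E\big[Z_I\mathbf 1_{Z_I>3\nu}\big]\le C\nu R^{-d}+\nu e^{-\nu/3}\le C/m_*.$$
The middle step uses the Poisson identity $\mathbb E[Z\mathbf 1_{Z>x}]=\mathbb EZ\cdot P(Z+1>x)$. Summing over the $m_*$ intervals, we find that $[R,2R)$ contributes at most $C$ runs in expectation.

Let $R_K\ge R_0$ be the least power of two with $\omega R_K^d\ge4K$. There are at most $C\log K$ ranges $[R,2R)$ between $R_0$ and $R_K$.

Make every remaining index a run of its own. At most $N_{R_0}(o)$ indices have $c_k(o)<R_0$, and $\mathbb EN_{R_0}(o)\le C$. By (P1), an index $k\le K$ with $c_k(o)\ge R_K$ exists with probability at most $e^{-K}$. Such indices therefore contribute at most $Ke^{-K}$ in expectation. ∎

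### F. Graph Computation

For a finite dataset, the trees in Lemma 1 can be computed from the nearest-neighbor lists and CORE-SG. Subintervals of runs are runs, so greedily taking longest runs gives an optimal partition. Maintaining the set of common parents does this in $O(K^2)$ time per point. Each $F_k$ lies in the $K$-nearest-neighbor graph, and it can be completed to an MST inside CORE-SG.

The extra $O(nK^2)$ work is of the same order as weighting CORE-SG $K$ times. We do not claim a faster first computation. The saving is in the graph that is stored and reused.

## V. Sampled Datasets

### A. Effect of Dataset Size

Call a density $f$ *regular* if, for some finite $\Lambda$,
$$\int\sqrt{f}\le\Lambda\qquad\text{and}\qquad\int|f(x+z)-f(x)|\,dx\le\Lambda|z|\ \text{ for all }z.$$
Finite mixtures of nondegenerate Gaussians are regular, as are uniform densities on convex bodies.

**Theorem 3.** *Fix $d\ge2$ and let $K\ge2$. Let $X$ consist of $n$ independent points drawn in one of the following ways:*

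*(a) from any density $f$ on $\mathbb R^d$, with $n\ge n_0(f,K)$;*

*(b) from a regular density $f$ on $\mathbb R^d$, with $n\ge C_fK^{2d+3}$;*

*(c) uniformly from the flat torus $\mathbb R^d/\mathbb Z^d$, with its own distance and $n\ge CK$.*

*Then, with constants $\alpha,C$ depending only on $d$,*
$$\alpha\,n\log K\ \le\ \mathbb E\,\mathrm{size}_K(X)\ \le\ \mathbb E\,\mathrm{ins}_K(X)\ \le\ C\,n\log K.$$
*Moreover, the expected fraction of points that have degree below $\alpha\log K$ in some $K$-universal graph is at most $CK^{-\alpha}$.*

*Proof.* Let $v$ be the first sample point. It suffices to show that
$$\mathbb E\kappa(v)\le C\log K\qquad\text{and}\qquad P(\delta(v)<\alpha\log K)\le CK^{-\alpha}.\tag{7}$$
Lemma 1 then gives all the claims, with $\mathrm{size}_K\ge n-1$ supplying the lower bound for bounded $K$.

Put $V=2^{d+2}K$. We may assume that $n-1\ge2V$. Condition on $v=x$, where $f(x)>0$, taking $f=1$ in case (c). Define $B_x=B(x,\varrho_x)$ by
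$$(n-1)f(x)\,\omega\varrho_x^d=V.$$
We compare the other sample points in $B_x$ with a Poisson process of constant intensity $(n-1)f(x)$. That process has mean count $4K$ in $B(x,\varrho_x/2)$. By (P1) and (L), its restriction to $B_x$ determines $\delta$ and $\kappa$ at $x$, except with probability $e^{-K}$.

*Cases (a) and (b).* Replacing $f$ by the constant $f(x)$ on $B_x$ changes the law of each point, restricted to $B_x$, by at most $\int_{B_x}|f-f(x)|$ in total variation. Replacing the resulting binomial count by a Poisson count costs at most $V^2/(n-1)$, by Le Cam's inequality.

After averaging over $x$ and rescaling, we can therefore couple $(\delta(v),\kappa(v))$ with $(\delta(o),\kappa(o))$ so that they differ with probability at most $\tau_n+e^{-K}$, where
$$\tau_n=\int f(x)\min\Big\{1,\ (n-1)\int_{B_x}|f(y)-f(x)|\,dy\Big\}dx+\frac{V^2}{n-1}.$$
Since $\kappa\le K$, Theorems 1 and 2 imply (7) as soon as $\tau_n\le1/K$.

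The second entry of the minimum equals $V/f(x)$ times the average of $|f-f(x)|$ over $B_x$. By the Lebesgue differentiation theorem, it tends to zero for almost every $x$ with $f(x)>0$. Dominated convergence gives $\tau_n\to0$, which proves (a).

For (b), put $\beta=(3\Lambda K)^{-2}$. The points with $f(x)<\beta$ contribute at most $\Lambda\sqrt\beta=1/(3K)$ to $\tau_n$. For all other points,
$$\varrho_x\le\bar\varrho:=\Big(\frac{V}{\omega(n-1)\beta}\Big)^{1/d}.$$
If $|z|\le\varrho_x$, then $(n-1)f(x)\le V/(\omega|z|^d)$. Writing $y=x+z$ and integrating over $x$ first, we bound the contribution of these points by
$$\int_{|z|\le\bar\varrho}\frac{V}{\omega|z|^d}\,\Lambda|z|\,dz=d\Lambda V\bar\varrho=O_f\big(K(K^3/n)^{1/d}\big).$$
Both this quantity and $V^2/(n-1)$ are at most $1/(3K)$ when $n\ge C_fK^{2d+3}$. This proves (b).

*Case (c).* If $n\ge CK$, then $\varrho_x\le1/4$, so $B_x$ is isometric to a Euclidean ball. Let $N=n-1$, and let $\pi_\lambda$ denote the Poisson mass function with mean $\lambda$. The probability that $B_x$ contains exactly $j$ other points is
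$$\pi_V(j)\,\frac{\pi_{N-V}(N-j)}{\pi_N(N)}.$$
Since $N-V\ge N/2$, Stirling's formula bounds the fraction by an absolute constant. Given their number, the points are independent and uniform in both models.

Every event determined by $B_x$ thus has at most a constant times its Poisson probability. Hence $\mathbb E\kappa(v)\le C(\mathbb E\kappa(o)+Ke^{-K})$, and the bound on $\delta(v)$ in (7) follows in the same way. ∎

### B. Effect of the Upper Limit $K$

For the distributions in (b) and (c), the lower bound on the number of edges needs no restriction on $K$.

**Corollary 1.** *Let $d\ge2$, and sample from a regular density or uniformly from the flat torus. For all $n$ sufficiently large in terms of the distribution, and all $2\le K<n$,*
$$\mathbb E\,\mathrm{size}_K(X)\ge\alpha\,n\log K.$$

*Proof.* The quantity $\mathrm{size}_K$ is nondecreasing in $K$. For large $n$, Theorem 3 applies to $K'=\min\{K,\lfloor n^{1/(2d+4)}\rfloor\}$, and $\log K'\ge(\log K)/(4d+8)$. ∎

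### C. Effect of Dimensionality

The order $n\log K$ is the same in every fixed dimension $d\ge2$. Our constants deteriorate with $d$, and we have not optimized them.

The restriction $d\ge2$ is essential to our proof of the upper bound. Bisection produces $m$ intervals, so each must be uncovered with probability appreciably smaller than $1/m$. The peak estimate provides this from dimension two onward, but not on the line.

## VI. Conclusion

For sufficiently large independent samples from a density in fixed dimension $d\ge2$, the smallest graph that supplies exact HDBSCAN\* trees for all $mpts\le K$ has $\Theta(n\log K)$ expected edges. The one-graph approach of [2] can therefore be improved exponentially in its dependence on $K$. No choice of proximity graph or tie-breaking rule can improve it further by more than a constant factor. The same order is optimal for the total number of edge changes between consecutive trees.

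Three questions remain open here: the order of growth on the line, whether the upper bound holds for Gaussian mixtures for all $K<n$, and how quickly a graph of this size can be constructed.
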